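# Exact Worst-Case Learning Error of the Pair-Resampled Geometric Median over Non-i.i.d. Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common defense against Byzantine workers averages the received messages in random groups of size $s$ and takes the geometric median of the averages. We determine the best possible constant in its learning error for the usual choice $s=2$, in every dimension, as the number of workers grows. The constant has a closed form, and the worst instance changes abruptly at a Byzantine fraction of about $0.154$. It is at least twenty times smaller than the constant proved by Peng, Wu, Ling and Chen. It shows that averaging pairs improves the worst case exactly when the Byzantine fraction is below $0.213\ldots$. For every $s\ge3$ we determine the constant within a factor of two. The main tool is a sharp Cantelli-type inequality for the direction of a sum of two i.i.d. random vectors.

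## I. Introduction

In federated learning, a central node trains a model from gradients computed by $W$ workers. If a fraction $\alpha$ of the workers is Byzantine, the gradients must be combined by a robust rule such as the geometric median. With non-i.i.d. data, the geometric median is biased even when nobody attacks.

Resampling [3] reduces this bias by first averaging random groups of $s$ messages. It also spreads each malicious message over $s$ groups. Peng, Wu, Ling and Chen [1] combine resampling, SAGA and the geometric median. For a $\mu$-strongly convex cost with outer variation $\delta^2$ and $\alpha<1/(2s)$, they bound the asymptotic learning error by

$$
\frac{5dC_{s\alpha}^2\delta^2}{\mu^2},\qquad d=\frac{W-1}{sW-1},\qquad C_{s\alpha}=\frac{2-2s\alpha}{1-2s\alpha}.\tag{1}
$$

They compare these bounds across $s$ and select $s=2$. Upper bounds alone, however, cannot tell when resampling helps. This paper computes the worst case itself.

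### A. Our contributions

**C1)** For large $W$ and small step sizes, the best constant that can replace $5dC_{s\alpha}^2$ in (1) is

$$
K_1=\frac1{1-2\alpha},\qquad K_2=\max\left\{\frac{b}{\sqrt{b^2-1}}-1,\ \frac{(2-b)^2}{4(b-1)}\right\},\quad b=\sqrt2(1-\alpha),\tag{2}
$$

for $s=1$ and $s=2$, respectively. The upper bounds are dimension-free and are matched by scalar quadratic problems.

**C2)** We prove a sharp bound on how much a sum of two i.i.d. random vectors with given mean and variance can point away from its mean (Lemma 1(b)).

**C3)** For every $s$, we bound the aggregation error from both sides within a factor of two, up to the breakdown point $1-2^{-1/s}$. The ratio of the bounds tends to one at that point. We do not obtain the exact constant for $s\ge3$.

### B. Related works

The coefficient $C_\alpha^2$ for the geometric median appears in [2] and [4], and its first-moment version remains in use [5]. The work [4] also proves an $\Omega(1)$ lower bound for this rule and a lower bound $\alpha/(1-2\alpha)$ for all rules. Karimireddy, He and Jaggi [3] introduce resampling and its disjoint variant, bucketing, and identify the optimal order $\alpha\delta^2$. The lower bounds in [6], [7] construct a bad rule with a prescribed coefficient, so they do not give the coefficient of a concrete rule. To our knowledge, no sharp constant was known for any $s\ge2$.

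The median of all pair averages is the Hodges–Lehmann estimator [8], whose spatial and higher-order versions are studied in [9]. The breakdown point of such estimators is classical [10]. Deviation bounds for medians of means are given in [11], [12].

The closest precedent for Lemma 1(b) is the sharp Markov inequality of Hoeffding and Shrikhande [13] for two i.i.d. nonnegative variables. It also has two extremal families, and our instances are modeled on them. Its extension to more summands is tied to the Erdős matching conjecture [14]. Product-form Chebyshev bounds for scalar sums are studied in [15]. These works concern real variables, whereas we must also exclude instances that exploit orthogonal directions. For $s=1$ we only use Cantelli's classical argument.

## II. Problem Formulation and Preliminaries

A fixed set of $B=\lfloor\alpha W\rfloor$ workers is Byzantine. The other $R$ workers form the regular set $\mathcal R$. The task is to find

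$$
x^*=\arg\min_{x\in\mathbb R^p}f(x),\qquad f=\frac1R\sum_{w\in\mathcal R}f_w,\qquad f_w=\frac1J\sum_{j=1}^Jf_{w,j}.
$$

**Resampling.** Given messages $z_1,\dots,z_W$, Algorithm 1 of [1] makes $sW$ draws. Each draw is uniform among the workers drawn fewer than $s$ times so far. Consecutive blocks of $s$ draws form groups $G_1,\dots,G_W$, with averages $\tilde z_1,\dots,\tilde z_W$. A group is *clean* if all its members are regular. Regular messages are fixed before resampling, while Byzantine messages may depend on the groups.

**Geometric median.** The aggregate $g$ is any minimizer of $y\mapsto\sum_j\|\tilde z_j-y\|$. We measure it against

$$
\bar z=\frac1R\sum_{w\in\mathcal R}z_w,\qquad V=\frac1R\sum_{w\in\mathcal R}\|z_w-\bar z\|^2.
$$

**The learning method.** At time $k$, regular worker $w$ picks a uniform index $i$ and sends

$$
v_w^k=f'_{w,i}(x^k)-f'_{w,i}(\phi_{w,i}^k)+\frac1J\sum_{j=1}^Jf'_{w,j}(\phi_{w,j}^k).
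$$

It then overwrites $\phi_{w,i}$ with $x^k$. Initially $\phi_{w,j}^0=x^0$. The central node computes the aggregate $g^k$ and sets $x^{k+1}=x^k-\gamma g^k$. This is Algorithm 2 of [1].

**Where can the median lie?** For a unit vector $e$, define

$$
h_e(y)=\frac12\left(1-\frac{\langle y,e\rangle}{\|y\|}\right),\qquad h_e(0)=1.
$$

This function takes values in $[0,1]$ and is invariant under positive scaling. On the line, $h_1$ is the indicator of $y\le0$.

**Property 1.** *For every unit vector $e$, $\ \frac1W\sum_jh_e(\tilde z_j-g)\ge\frac12$.*

Indeed, the right derivative of $\|a-g-te\|$ at $t=0$ is $2h_e(a-g)-1$, and $g$ is a minimizer.

For large $W$, the clean groups make up a fraction close to $c$ and must therefore have average $h_e$ at least about $q$, where

$$
c=(1-\alpha)^s,\qquad q=1-\frac1{2c}.\tag{3}
$$

Unless stated otherwise, $\alpha<1-2^{-1/s}$, so that $0<q\le\frac12$.

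## III. Construction of Worst-Case Instances

Both instances are scalar. Every Byzantine worker sends $1-s$, and no regular message exceeds $1$. Hence every contaminated group has a nonpositive average. If a clean group has a nonpositive average with probability above $q$, such groups form a majority and $g\le0$.

**Instance I.** A fraction $\theta$ of the regular workers sends $0$, and the rest send $1$. The probability in question is $\theta^s$, and

$$
\bar z^2/V=1/\theta-1.
$$

**Instance II.** A fraction $\theta<1/s$ sends $1-s$, and the rest send $1$. The probability is $1-(1-\theta)^s$, and

$$
\bar z^2/V=\frac{(1-s\theta)^2}{s^2\theta(1-\theta)}.
$$

In Instance II the Byzantine workers simply copy a regular worker, as in the sample-duplicating attack of [1].

Setting the two probabilities equal to $q$ leads to

$$
\Gamma_s(q)=\max\left\{q^{-1/s}-1,\ \frac{(1-su)^2}{s^2u(1-u)}\right\},\qquad u=1-(1-q)^{1/s}.\tag{4}
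$$

Here $su\le-\ln(1-q)<1$, so Instance II is admissible. Note that $\Gamma_1(q)=(1-q)/q$.

## IV. Theoretical Analysis

### A. Assumptions

The following assumptions are needed only for the learning error.

**Assumption 1.** The function $f$ is $\mu$-strongly convex, and every $f'_{w,j}$ is $L$-Lipschitz.

**Assumption 2.** For all $x$, $\ \frac1R\sum_{w\in\mathcal R}\|f_w'(x)-f'(x)\|^2\le\delta^2$.

In [1], smoothness is stated for $f$, but the SAGA variance bound used there requires it for each sample cost.

### B. Concentration properties

For $\nu\in[0,1]$, let

$$
\Pi_0(\nu)=1-\left(\frac{1+\sqrt{1-\nu}}2\right)^2,\qquad \Pi(\nu)=\max\{\nu^2,\Pi_0(\nu)\}.
$$

**Lemma 1.** *Let $X_1,X_2,\dots$ be i.i.d. in $\mathbb R^p$ with mean $me$, where $m>0$ and $\|e\|=1$. Let $V=\mathbb E\|X_1-me\|^2<\infty$ and $\nu=V/(V+m^2)$. Then*

$$
\text{(a)}\quad\mathbb Eh_e(X_1)\le\nu,\qquad\qquad\text{(b)}\quad\mathbb Eh_e(X_1+X_2)\le\Pi(\nu).
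$$

Both bounds are attained for every $\nu\in(0,1)$. Instance I with $\theta=\nu$ gives $\nu$ and $\nu^2$. Instance II with $s=2$ and $4\theta(1-\theta)=\nu$ gives $\Pi_0(\nu)$.

Put $U_s=\Gamma_1/s$ for odd $s$ and $U_s=2\Gamma_2/s$ for even $s$.

**Lemma 2.** *In the setting of Lemma 1, let $0<q'\le\frac12$. If $\mathbb Eh_e(X_1+\dots+X_s)\ge q'$, then $m^2\le U_s(q')V$.*

With $q$ from (3), define

$$
\underline K_s=\Gamma_s(q),\qquad\overline K_s=U_s(q).
$$

For $s=1,2$, **the two constants coincide** and equal $K_s$ in (2).

**Theorem 1 (aggregation error).** *Fix $s\ge1$, $\alpha<1-2^{-1/s}$ and $\epsilon>0$. There are $C$ and $W_0$, depending only on $(s,\alpha,\epsilon)$, with the following properties.*

*(a) In every dimension, for all regular messages with $V>0$ and every attack,*
$$
\mathbb P\big(\|g-\bar z\|^2>(\overline K_s+\epsilon)V\big)\le C/\sqrt W.
$$

*(b) If $\alpha<1/(2s)$ and $W\ge W_0$, then always $\mathbb E\|g-\bar z\|^2\le(\overline K_s+\epsilon)V$.*

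*(c) For all large $W$, there are scalar messages with $V>0$, $\bar z>0$ and $\bar z^2\ge(\underline K_s-\epsilon)V$, such that $\mathbb P(g\le0)\to1$ as $W\to\infty$.*

**Remark 1.** Neither threshold on $\alpha$ can be raised. If $B>W/(2s)$, most groups are contaminated with positive probability, so the worst-case mean-square error is infinite. If $\alpha>1-2^{-1/s}$, this happens with probability tending to one, by Lemma 3 in Appendix B.

**Remark 2.** If all $W^s$ tuples are used as groups, Property 1 and Lemma 2 give $\|g-\bar z\|^2\le\overline K_sV$ deterministically for every $W$, with $\alpha=B/W$. In particular, the coefficient $C_\alpha^2$ of the plain geometric median can be replaced by $W/(W-2B)$.

### C. Main theorem

**Theorem 2 (learning error).** *Fix $s\ge1$, $\alpha<1/(2s)$ and $\epsilon>0$. There are $W_0$ and $c_0>0$, depending only on $(s,\alpha,\epsilon)$, such that the following holds for $W\ge W_0$ and $0<\gamma\le c_0\mu/(JL^2)$.*

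*(a) Under Assumptions 1 and 2 and every attack,*
$$
\mathbb E\|x^k-x^*\|^2\le\left(1-\frac{\gamma\mu}2\right)^k\|x^0-x^*\|^2+(\overline K_s+\epsilon)\frac{\delta^2}{\mu^2}.
$$

*(b) There are a scalar quadratic problem with $J=1$ satisfying both assumptions, and an attack, for which*
$$
\liminf_{k\to\infty}\mathbb E|x^k-x^*|^2\ge(\underline K_s-\epsilon)\frac{\delta^2}{\mu^2}.
$$

*Thus, for $s=1,2$, the constants in (2) are the best possible.*

**Corollary 1.**

*(a) For every $s$, $\ \overline K_s\le\dfrac1{s(2(1-\alpha)^s-1)}<2\underline K_s$. Moreover, $\overline K_s/\underline K_s\to1$ as $\alpha\uparrow1-2^{-1/s}$.*

*(b) If $\alpha<1/(2s)$, then $\overline K_s\le C_{s\alpha}^2/(4s)$.*

*(c) $K_2<K_1$ if and only if $\alpha<\big(3-4\sqrt2+\sqrt{1+8\sqrt2}\,\big)/4\approx0.213$.*

*(d) Every $s$ has $\underline K_s\ge3\alpha$. For all sufficiently small $\alpha>0$, some $s$ has $\overline K_s\le5\alpha$.*

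Since $d\to1/s$, part (b) improves (1) by a factor of at least twenty for every $s$. Part (d) limits what tuning $s$ can achieve.

## V. Numerical Comparison

Table I evaluates the formulas; it is not a simulation. The coefficients of [1] are shown with $d=1/s$ and without the additional factor $5$ in (1).

**Table I. Aggregation coefficients as $W\to\infty$.**

| $\alpha$ | Bound of [1], $s=1$ | Exact $K_1$ | Bound of [1], $s=2$ | Exact $K_2$ | Worst instance, $s=2$ |
|---|---|---|---|---|---|
| 0 | 4 | 1 | 2 | 0.414 | I |
| 0.10 | 5.06 | 1.25 | 3.56 | 0.616 | I |
| 0.20 | 7.11 | 1.667 | 18 | 1.436 | II |
| 0.25 | 9 | 2 | none | 3.636 (in probability) | II |

The two branches of $K_2$ meet where $b^3+b^2-16b+16=0$, at $\alpha\approx0.154$. Above this fraction, sample duplication attains the worst case.

The bounds of [1] favor $s=2$ over $s=1$ only for $\alpha<0.146\ldots$. At $\alpha=0.2$, the fraction used in its softmax experiments, they suggest that resampling is harmful. The exact large-$W$ constants have the opposite order, which is the order observed in the non-i.i.d. experiment there.

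## VI. Conclusions

For pair resampling, the worst case of the geometric median is one of two scalar instances, and higher dimensions give the attacker no further advantage. This determines the best constant in the learning error and the range in which pair resampling helps. We conjecture that $\underline K_s$ is also exact for $s\ge3$. The exact constant for a small fixed number of workers remains open as well.

## Appendix A. Proofs of Lemmas 1 and 2

Since $\min_{t>0}\mathbb E\|e-tX_1\|^2=\nu$, we may rescale so that $\mathbb E\|e-X_1\|^2=\nu$.

**Proof of Lemma 1(a).** It suffices to show

$$
h_e(y)\le\|e-y\|^2.\tag{5}
$$

If $\langle y,e\rangle\le0$, the right side is at least $1$. Otherwise, let $\vartheta<\pi/2$ be the angle between $y$ and $e$. Then $\|e-y\|^2\ge\sin^2\vartheta\ge\sin^2(\vartheta/2)=h_e(y)$. ∎

**Proof of Lemma 1(b).** The functions $\Pi_0$ and $\Pi$ are convex and increasing, vanish at $0$, and satisfy

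$$
\Pi(\nu)\ge\Pi_0(\nu)=\frac{2+\nu-2\sqrt{1-\nu}}4\ge\frac\nu2+\frac{\nu^2}{16}.\tag{6}
$$

In particular, every slope of $\Pi$ is at least $\frac12$.

*Step 1: reduction to a scalar inequality.* Let $\varphi(t)=1$ for $t\le0$ and $\varphi(t)=\frac12(1-t)_+^2$ for $t>0$. For $y=te+y_\perp$ with $y_\perp\perp e$, we claim

$$
h_e(y)\le\varphi(t)+\tfrac14\|y_\perp\|^2.\tag{7}
$$

This is clear for $t\le0$. For $t>0$ and $\rho=\|y\|\ge t$,

$$
h_e(y)-\tfrac14\|y_\perp\|^2=(\rho-t)\left(\frac1{2\rho}-\frac{\rho+t}4\right)=\frac{1+t^2}2-\frac t{2\rho}-\frac{\rho^2+t^2}4.
$$

The middle expression is nonpositive if $t\ge1$. The last is at most $\frac12(1-t)^2$, because $\frac t{2\rho}+\frac{\rho^2+t^2}4\ge\frac t2(\rho^{-1}+\rho)\ge t$. This proves (7).

For $y,y'\ge0$, define

$$
\psi(y,y')=\varphi(2-y-y')=\begin{cases}1,&y+y'\ge2,\\ \frac12(y+y'-1)_+^2,&y+y'<2.\end{cases}
$$

We prove below that i.i.d. variables $Y,Y'\ge0$ with $\mathbb EY^2\le1$ satisfy

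$$
\mathbb E\psi(Y,Y')\le\Pi(\mathbb EY^2).\tag{8}
$$

To deduce (b), take $Y_i=(1-\langle X_i,e\rangle)_+$ and $\tau=\mathbb E\|X_{1,\perp}\|^2$, so that $\mathbb EY_1^2+\tau\le\nu$. The orthogonal parts are independent with mean zero, and $\varphi$ is nonincreasing. Hence (7), (8) and the slope bound give

$$
\mathbb Eh_e(X_1+X_2)\le\Pi(\mathbb EY_1^2)+\tau/2\le\Pi(\nu).
$$

For the proof of (8), write $\nu=\mathbb EY^2$ and

$$
H=\mathbb P(Y\ge1),\quad\bar H=1-H,\quad a_1=\mathbb E[Y^2-1;\,Y\ge1],\quad a_2=\mathbb E[Y^2;\,Y<1].
$$

Then $\nu=H+a_1+a_2$.

*Step 2: comparison with $\nu^2$.* For $0\le y<1\le y'$, we claim

$$
\psi(y,y')\le y^2y'^2+\tfrac25(y'^2-1).\tag{9}
$$

If $y'<2-y$, put $a=y'-1\in[0,1]$. Then $\psi=\frac12(y+a)^2\le y^2+a^2$ and $a^2\le\frac25(2a+a^2)$, which gives (9).

If $y'\ge2-y$, monotonicity lets us take $y=1-x$ and $y'=1+x$. The right side of (9) minus $1$ is then $x(x^3-\frac85x+\frac45)$. This is nonnegative because $x^3+\frac25+\frac25\ge3(4/25)^{1/3}x\ge\frac85x$.

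When both arguments are at least $1$, we have $\psi=1$. When both are below $1$, we have $\psi\le\frac12y^2y'^2$. Summing the three cases,

$$
\mathbb E\psi\le H^2+2a_2(H+a_1)+\tfrac45\bar Ha_1+\tfrac12a_2^2=\nu^2+\Delta,
$$

where

$$
\Delta=a_1(\beta-a_1)-\tfrac12a_2^2,\qquad\beta=\tfrac45-\tfrac{14}5H.
$$

*Step 3: the case $H\ge\frac15$.* If $\beta\le0$, then $\Delta\le0$ and we are done. Otherwise $0<\beta\le\frac6{25}$. Maximizing separately over $a_1$ and $a_2$ gives

$$
\Delta+\tfrac35\beta(a_1+a_2)\le\left(\tfrac{16}{25}+\tfrac9{50}\right)\beta^2.
$$

The quantity $\frac{41}{30}\beta+H$ decreases in $H$ and equals $0.528$ at $H=\frac15$. Therefore

$$
\Delta\le\tfrac35\beta\left(\tfrac{41}{30}\beta+H-\nu\right)\le\tfrac16(0.53-\nu)_+.
$$

This proves (8) for $\nu\ge0.53$. Since $\nu\ge H\ge0.2$, it remains by (6) to check that

$$
\frac\nu2+\frac{\nu^2}{16}-\nu^2-\frac{0.53-\nu}6\ge0\qquad\text{on }[0.2,\,0.53].
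$$

The left side is concave, and its endpoint values are $0.0075$ and $0.0016\ldots$.

*Step 4: the case $H<\frac15$.* Now $0<\beta\le1-3H$. If $a_2\ge1-3H$, then $\Delta\le\beta^2/4-a_2^2/2\le0$. So assume $a_2<1-3H$. We will bound $\mathbb E\psi$ by a tangent line of $\Pi_0$.

For $0\le y<1$, put

$$
t(y)=\left(y-\tfrac12\right)_+,\qquad\omega(y)=\bar H\,t(y)^2+\tfrac{1-3H}2\,t(y).
$$

For $y,y'<1$ we have $\psi\le\frac12(t(y)+t(y'))^2$. Also $t(y)\le y^2/2$, so $\mathbb E[t(Y);Y<1]\le(1-3H)/2$. Expanding the square gives

$$
\mathbb E[\psi(Y,Y');\,Y<1,\,Y'<1]\le\mathbb E[\omega(Y);\,Y<1].\tag{10}
$$

Set $\lambda=\bar H/(2-4H)$, which lies in $[\frac12,\bar H]$. We need two bounds:

$$
\omega(y)\le(\lambda-H)y^2,\qquad\bar H\omega(y)\le\lambda(y-2H)^2.\tag{11}
$$

The first follows from $t\le y/2$ and $t\le y^2/2$, which give $\omega\le(\frac12-H)y^2$. The second is trivial for $y\le\frac12$. For $y=1-x$ with $0<x\le\frac12$,

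$$
\frac{(y-2H)^2}{2-4H}-\omega(y)=x\left[\frac{1-5H}2+\left(\frac1{2-4H}-\bar H\right)x\right].
$$

The bracket is affine in $x$ and positive at $x=0$. It is nonnegative at $x=\frac12$, since $\omega(\frac12)=0$. This proves (11).

We now claim that, for $0\le y<1\le y'$,

$$
2H\bar H\,\psi(y,y')+\bar H\omega(y)\le2H\bar H+\lambda\left(\bar Hy^2+Hy'^2-4H\bar H\right).\tag{12}
$$

If $y'\ge2-y$, the last parenthesis is at least $(y-2H)^2$, and (11) applies.

On $1\le y'<2-y$, the right side minus the left is a quadratic in $y'$ with leading coefficient $H(\lambda-\bar H)\le0$. It therefore suffices to check the endpoints. The limit at $2-y$ is nonnegative by the previous case, since $\psi\to\frac12$. The value at $y'=1$ is

$$
\bar H\left[(\lambda-H)y^2-\omega(y)\right]+\lambda H(1-4H)\ge0.
$$

Average (12) over independent $y$ and $y'$, distributed as $Y$ given $Y<1$ and $Y$ given $Y\ge1$. (Take $y'=1$ if $H=0$.) Adding $H^2$ and using (10),

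$$
\mathbb E\psi\le1-\bar H^2+\lambda(\nu-4H\bar H).
$$

The right side is the tangent to the convex function $\Pi_0$ at $4H\bar H$, so it is at most $\Pi_0(\nu)$. This proves (8). ∎

**Proof of Lemma 2.** For $s=1$, Lemma 1(a) gives $\nu\ge q'$. For $s=2$, Lemma 1(b) gives either $\nu\ge\sqrt{q'}$ or $\nu\ge4u(1-u)$, where $u=1-\sqrt{1-q'}$. Since $m^2=(1/\nu-1)V$, both cases yield $m^2\le\Gamma_s(q')V$.

For odd $s$, apply the case $s=1$ to the full average, whose variance is $V/s$. For even $s$, apply the case $s=2$ to the two half-averages, whose variance is $2V/s$. ∎

## Appendix B. Proof of Theorem 1

**Lemma 3.** *Let $F$ map $s$-tuples of workers into a Hilbert space, with $\|F\|\le A$. Let $I$ be a uniform $s$-tuple. Then*

$$
\mathbb E\Big\|\frac1W\sum_jF(G_j)-\mathbb EF(I)\Big\|^2\le\frac{36s^2A^2}{\sqrt W}.
$$

*Proof.* While a group with index at most $W-\sqrt W$ is drawn, at least $\sqrt W$ workers remain eligible. The $2s$ draws of two such groups are thus distinct, except with probability at most $2s^2/\sqrt W$. Given that they are distinct, they are uniform over distinct tuples, by symmetry. The same holds for independent uniform draws. So the two laws are within total variation distance $2s^2/\sqrt W$.

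Center $F$ and expand the square. Each such pair of groups contributes at most $16s^2A^2/\sqrt W$. The remaining pairs, including the diagonal, form a fraction at most $5/\sqrt W$ and contribute at most $4A^2$ each. ∎

**Part (a).** Normalize $\bar z=0$ and $V=1$. Choose $r,\eta>0$ with $\overline K_s<r^2$ and $(r+\eta)^2\le\overline K_s+\epsilon$. By continuity, there is $q'\in(0,q)$ with $U_s(q')<r^2$.

Let $\bar X$ be the average of $s$ independent uniform regular messages. Lemma 2 gives

$$
\mathbb Eh_e(\bar X+te)<q'\qquad\text{for all unit }e\text{ and all }t\ge r.\tag{13}
$$

Define

$$
D_e(a)=\eta+\|a+(r+\eta)e\|-\|a+re\|=2\int_r^{r+\eta}\big(1-h_e(a+te)\big)\,dt\in[0,2\eta].
$$

Suppose that $\|g\|>r+\eta$, and let $e=-g/\|g\|$. The convex function $t\mapsto\sum_j\|\tilde z_j+te\|$ is minimized at $\|g\|$, so it is nonincreasing on $[r,r+\eta]$. Hence

$$
\frac1W\sum_jD_e(\tilde z_j)\le\eta.\tag{14}
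$$

Call a tuple *good* if it is clean and its average $a$ has norm at most $M$, where $M^{-2}=(q-q')/2$. A uniform tuple is clean with probability at least $c$. By (13), Chebyshev's inequality and $2c(1-q)=1$, every unit $e$ satisfies

$$
\mathbb E[\mathbf 1_{\rm good}D_e(a)]\ge2\eta c(1-q'-M^{-2})=\eta+\eta c(q-q').\tag{15}
$$

We compare (14) and (15) uniformly in $e$. By Schoenberg's theorem [16], there is a map $\Phi$ from $\mathbb R^p$ into a Hilbert space with $\Phi(0)=0$ and $\|\Phi(a)-\Phi(a')\|^2=\|a-a'\|$. Consequently,

$$
D_e(a)=2\eta-2\big\langle\Phi(a),\ \Phi(-(r+\eta)e)-\Phi(-re)\big\rangle.
$$

So $\mathbf 1_{\rm good}D_e$ is a linear functional, of norm $2\sqrt{\eta^2+\eta}$, of $F=\mathbf 1_{\rm good}\cdot(1,\Phi(a))$. This $F$ satisfies $\|F\|^2\le1+M$ and depends on neither $e$ nor the Byzantine messages. Since $D_e\ge0$, (14) and (15) force

$$
\Big\|\frac1W\sum_jF(G_j)-\mathbb EF(I)\Big\|\ge\frac{\eta c(q-q')}{2\sqrt{\eta^2+\eta}}.
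$$

Lemma 3 and Markov's inequality prove (a).

**Part (b).** Suppose $t=\|g-\bar z\|>0$, and let $e=(\bar z-g)/t$. By (5) and scale invariance, $h_e(a-g)\le\|a-\bar z\|^2/t^2$. At most $sB$ groups are contaminated, and each worker is drawn exactly $s$ times. Property 1 and Jensen's inequality give

$$
\frac W2-sB\le\frac1{t^2}\sum_{j\ \rm clean}\|\tilde z_j-\bar z\|^2\le\frac{RV}{t^2}.
$$

Thus $\|g-\bar z\|^2\le2V/(1-2s\alpha)$ always. This settles $V=0$. For $V>0$, use this bound on the exceptional event of (a), applied with $\epsilon/2$.

**Part (c).** Take the instance attaining the maximum in (4). Choose $\theta$ slightly above its critical value, so that the ratio $\bar z^2/V$ exceeds $\underline K_s-\epsilon$. Round $\theta R$ to an integer. By Lemma 3, the fraction of nonpositive averages converges in probability to a number greater than $1-c+cq=\frac12$. Every median is then nonpositive. ∎

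## Appendix C. Proof of Theorem 2

**Part (a).** We use the Lyapunov function of [1], [2], with different weights. Define

$$
r_k=\mathbb E\|x^k-x^*\|^2,\quad e_k=\mathbb E\|g^k-f'(x^k)\|^2,\quad S_k=\frac1{RJ}\sum_{w\in\mathcal R}\sum_{j=1}^J\mathbb E\|x^k-\phi_{w,j}^k\|^2.
$$

Given the past, $v_w^k$ has mean $f_w'(x^k)$. Bounding its variance by a second moment gives

$$
\frac1R\sum_{w\in\mathcal R}\mathbb E\|v_w^k-f_w'(x^k)\|^2\le L^2S_k.
$$

Hence the regular messages satisfy $\mathbb EV\le\delta^2+L^2S_k$ and $\mathbb E\|\bar z-f'(x^k)\|^2\le L^2S_k$.

Fix $\eta\in(0,\frac12]$. Theorem 1(b), applied conditionally with tolerance $\eta$, and Young's inequality yield

$$
e_k\le K'\delta^2+C'L^2S_k,\qquad K'=(1+\eta)(\overline K_s+\eta),\quad C'=K'+1+1/\eta.\tag{16}
$$

Take $c_0=\sqrt{\eta/(48C')}$. Then $\gamma\le1/L$ and $\gamma\mu\le1/(4J)$. An exact gradient step contracts the distance to $x^*$ by the factor $1-\gamma\mu$. Convexity of the square therefore gives

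$$
r_{k+1}\le(1-\gamma\mu)r_k+\frac\gamma\mu e_k.
$$

Each stored point is overwritten with probability $1/J$, so Young's inequality gives

$$
\begin{aligned}
S_{k+1}&\le\left(1+\tfrac1{2J}\right)\left(1-\tfrac1J\right)S_k+(1+2J)\,\mathbb E\|x^{k+1}-x^k\|^2\\
&\le\left(1-\tfrac1{2J}\right)S_k+6J\gamma^2(L^2r_k+e_k).
\end{aligned}
$$

Let $T_k=r_k+c_1S_k$ with $c_1=\eta\mu/(6J\gamma L^2)$. Since $\mu\le L$,

$$
T_{k+1}\le\big(1-(1-\eta)\gamma\mu\big)r_k+\left(1-\tfrac1{2J}\right)c_1S_k+\frac{(1+\eta)\gamma}\mu e_k.
$$

The step-size condition implies $2\gamma C'L^2/\mu\le c_1/(4J)$. Substituting (16),

$$
T_{k+1}\le\big(1-(1-\eta)\gamma\mu\big)T_k+\frac{(1+\eta)\gamma K'\delta^2}\mu.
$$

Since $S_0=0$, it follows that

$$
r_k\le\left(1-\frac{\gamma\mu}2\right)^kr_0+\frac{1+\eta}{1-\eta}\cdot\frac{K'\delta^2}{\mu^2}.
$$

A sufficiently small $\eta$ proves (a).

**Part (b).** Assume $\delta>0$. Take the messages $z_w$ of Theorem 1(c) with tolerance $\epsilon/2$, scaled so that $V=\delta^2$. Let $f_w(x)=\frac\mu2x^2+z_wx$ for regular $w$, so that $x^*=-\bar z/\mu$. Regular workers then send $\mu x^k+z_w$. Let the Byzantine workers use the same formula.

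The aggregate is $\mu x^k+M_k$, where $M_k$ is a median of the resampled $z_w$. It never exceeds $\max_wz_w=O(\delta)$, and it is nonpositive with probability $1-o(1)$ as $W\to\infty$. Thus $\mathbb EM_k\le o(1)\delta$, uniformly in $k$. From

$$
\mathbb E(x^{k+1}-x^*)=(1-\gamma\mu)\,\mathbb E(x^k-x^*)+\gamma(\bar z-\mathbb EM_k),
$$

we obtain $\liminf_k\mathbb E(x^k-x^*)\ge(\bar z-o(1)\delta)/\mu$. Jensen's inequality completes the proof. ∎

## Appendix D. Proof of Corollary 1

**(a)** Lemma 1(a), applied to the pair sums of the two instances, gives $2\Gamma_2\le\Gamma_1$. Hence $s\overline K_s\le(1-q)/q=1/(2c-1)$. With $\ell=-\ln(1-q)$, (4) gives

$$
s\underline K_s\ge\max\{\ln(1/q),\ (1-\ell)^2/\ell\}.
$$

The ratio $(1-q)/(q\ln(1/q))$ decreases in $q$ and is below $1.98$ at $q=0.29$. For $q\le0.29$, we have $\ell\le0.3425$, and

$$
\frac{(1-q)/q}{(1-\ell)^2/\ell}=\frac{\ell}{(\exp(\ell)-1)(1-\ell)^2}\le\frac1{(1+\ell/2)(1-\ell)^2}<1.98.
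$$

The last fraction tends to one as $q\to0$. Finally, $\underline K_s\le\overline K_s$ by Theorem 1.

**(b)** Use (a), together with $2c-1\ge1-2s\alpha$ and $C_{s\alpha}^2\ge4/(1-2s\alpha)$.

**(c)** Put $a=1-\alpha$. The first branch of $K_2$ is below $K_1$ exactly when $a>3/4$. The second is below $K_1$ exactly when $2a^2-(1+4\sqrt2)a+4<0$. This is the stated condition, and it implies $a>3/4$.

**(d)** The AM–GM inequality gives $\frac1{2c}+c^3\ge4\cdot6^{-3/4}>1$, so $q\le c^3$. Therefore $\underline K_s\ge(1-\alpha)^{-3}-1\ge3\alpha$. As $\alpha\to0$, choose even $s$ with $s\alpha\to\frac13$. Then $\overline K_s/\alpha\to6\,\Gamma_2\big(1-\frac12\exp(\frac13)\big)<4.92$. ∎
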